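# EVOLUTION GOVERNED BY A NORMAL CONVEX INTEGRAND AND PRODUCT FORMULA FOR INTEGRAL SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $-\dot x(t)\in\partial f_t(x(t))$ for a normal convex integrand $f$, so that the dependence on time is only measurable. We assume that $f$ has an integrable affine minorant and that its integral is finite along some curve of bounded variation. In finite dimension, with no qualification condition, each initial point gives exactly one weak solution obeying two projection rules. It coincides with the absolutely continuous solution whenever the latter exists. If the integral sum of $f$ is proper, the ordered products of proximal mappings of integral sums also converge, in the gauge sense. Both statements fail in infinite dimensional Hilbert space. Under a qualification condition of Ioffe–Levin type, existence and uniqueness hold in every separable Hilbert space, and the solution satisfies the inclusion with an additional normal cone term.

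*2020 Mathematics Subject Classification.* 34G25, 47J35, 49J52, 26A39.

*Key words and phrases.* Normal integrand, integral sum, subdifferential, evolution inclusion, sweeping process, product integral.

## 1. Introduction

Let $X$ be a separable real Hilbert space and let $f:[0,1]\times X\to\mathbb R\cup\{+\infty\}$ be a normal convex integrand with an integrable affine minorant. This paper concerns the integral sums

$$I_{s,t}(\xi)=\int_s^t f_r(\xi)\,dr \tag{1.1}$$

and the evolution problem

$$-\dot x(t)\in\partial f_t(x(t)),\qquad x(0)=x_0. \tag{1.2}$$

For the subdifferential of $I_f:=I_{0,1}$, measurability in $t$ is known to be enough. A qualification condition yields (see [7, 8])

$$\partial I_f(\xi)=\int_0^1\partial f_t(\xi)\,dt+N(\operatorname{dom}I_f,\xi). \tag{1.3}$$

In its absence, Ioffe [6] and Lopez and Thibault [12] described $\partial I_f(\xi)$ by limits of integrals of subgradients, taken at nearby points that may depend on $t$. Refinements are given in [4]. In (1.2) the operators $\partial f_t$ act one after another instead of all at once, and the same two questions arise. Is there a well defined evolution without qualification condition? With such a condition, what plays the role of the normal cone in (1.3)?

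Absolutely continuous solutions of (1.2) need not exist, and weak solutions in the sense of [11, 2] need not be unique (Example 2.3). The well-posedness theorems known to us require more than measurability. Some control the variation of $t\mapsto f_t$, as in Moreau [15] and Kenmochi [9]. Others use interior points, as in Tanaka [17], Monteiro Marques [14] and Cépa [3]. For obstacle problems, Mignot and Puel [13] select a weak solution by means of the order.

Our main result, Theorem 3.1, shows that none of this is needed when $X$ is finite dimensional. We only assume that the integral of $f$ is finite along one curve of bounded variation. The one-sided limits of all such curves generate closed convex sets $D^-(t)$ and $D^+(t)$. Exactly one weak solution starts from $x_0$ and is projected, at each instant, first onto $D^-(t)$ and then onto $D^+(t)$. When $\operatorname{dom}I_f\ne\emptyset$, the same proof gives the convergence, in the gauge sense, of the products

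$$\operatorname{prox}_{I_{t_{m-1},t_m}}\circ\cdots\circ\operatorname{prox}_{I_{t_0,t_1}}(x_0). \tag{1.4}$$

Section 4 shows that both results characterize finite dimension among separable Hilbert spaces. In Section 5 we derive from Theorem 3.1 existence and uniqueness in any separable Hilbert space under a qualification condition. The solution then has bounded variation and is characterized by the following counterpart of (1.3):

$$-dx=v\,dt+\eta,\qquad v(t)\in\partial f_t(x(t))\ \text{ a.e.},\qquad \frac{d\eta}{d|\eta|}(t)\in N(D^+(t),x(t+))\ \ |\eta|\text{-a.e.}, \tag{1.5}$$

where $v$ is integrable and $\eta$ is a vector measure of bounded variation.

Several tools are borrowed. Our scheme is a form of Moreau's catching-up algorithm [15] in which, as in [6, 12], the argument of $f_r$ may vary with $r$. The sets $D^\pm(t)$ are one-sided analogues of the essential domains of Bouchitté and Valadier [1]. Gauge integration was used for linear product integrals in [16] and for rate independent processes in [10]. The estimate of the variation by an interior ball in Section 5 is classical [14, 17]. The new point is that finitely many test curves control both the projection of the solution onto their affine hull and its squared distance to that hull. Together with an induction on the dimension of $D^-(t)$, this replaces the interior ball.

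## 2. Preliminaries

Throughout, $f$ is measurable for the product of the Lebesgue and Borel $\sigma$-algebras, and each $f_t$ is proper, convex and lower semicontinuous (lsc). We write $P_D$ for the projection onto a closed convex set $D$, and $\operatorname{prox}_F(y)$ for the minimizer of $F+\frac12|\cdot-y|^2$. We assume:

**(H1)** There are $a^*\in L^1([0,1],X)$ and $\alpha\in L^1([0,1])$ such that $f_t(\xi)\ge\langle a^*(t),\xi\rangle+\alpha(t)$ for a.e. $t$ and all $\xi$.

Then $\mathfrak I_{s,t}(x):=\int_s^tf_r(x(r))\,dr\in\mathbb R\cup\{+\infty\}$ is defined for every bounded Borel mapping $x$.

An *arc* on $[s,t]$, $s<t$, is a left continuous mapping $z:[s,t]\to X$ of bounded variation. We put $z^+(r)=z(r+)$ and $\tilde z=(z+z^+)/2$. The measure $dz$ on $[s,t[$ is given by $dz([r,r'[)=z(r')-z(r)$. Recall (see [14, Chapter 0]) that

$$d\left(\tfrac12|z|^2\right)=\langle\tilde z,dz\rangle\le\langle z^+,dz\rangle. \tag{2.1}$$

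A *test arc* is an arc with $\mathfrak I_{s,t}(z)<\infty$. Our second assumption is:

**(H2)** There is a test arc $z_0$ on $[0,1]$.

It holds in particular if $\operatorname{dom}I_f\neq\emptyset$. The *local domains* are the nonempty closed convex sets

$$D^-(t)=\operatorname{cl}\{z(t): z\text{ is a test arc on some }[s,t]\}\qquad(t>0),$$

$$D^+(t)=\operatorname{cl}\{z(t+): z\text{ is a test arc on some }[t,s]\}\qquad(t<1).$$

**Definition 2.1.** A bounded Borel mapping $x:[0,1]\to X$ is a *weak solution* if, for all $s<t$ and all test arcs $z$ on $[s,t]$,

$$\tfrac12|x(t)-z(t)|^2+\int_{[s,t[}\langle x-\tilde z,dz\rangle+\mathfrak I_{s,t}(x)\le\tfrac12|x(s)-z(s)|^2+\mathfrak I_{s,t}(z). \tag{W}$$

It is a *solution* if moreover

$$x(t)=\lim_{s\uparrow t}P_{D^-(t)}x(s)\quad\text{for all }t>0, \tag{L}$$

$$\lim_{s\downarrow t}x(s)=P_{D^+(t)}x(t)\quad\text{for all }t<1. \tag{R}$$

For absolutely continuous $z$, (W) is the usual weak form of (1.2). The definition agrees with the classical ones in the following sense.

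**Proposition 2.2.** *Assume (H1) and (H2), and let $x$ be an arc on $[0,1]$.*

(a) *It is a solution if and only if, for all $s<t$ and all test arcs $z$ on $[s,t]$,*

$$\int_{[s,t[}\langle x^+-z^+,dx\rangle+\mathfrak I_{s,t}(x)\le\mathfrak I_{s,t}(z). \tag{2.2}$$

(b) *If it satisfies (1.5), in particular if it is an absolutely continuous solution of (1.2), then it is a solution.*

(c) *The distance between two solutions that are arcs is nonincreasing.*

*Proof.* Applying (2.1) to $x-z$ gives

$$\tfrac12|x-z|^2\Big|_s^t+\int_{[s,t[}\langle x-\tilde z,dz\rangle=\int_{[s,t[}\langle\tilde x-z^+,dx\rangle. \tag{2.3}$$

So (W) is (2.2) with $\tilde x$ in place of $x^+$. Either inequality, used with $z_0$, shows that $x$ is a test arc. Hence $x(t)\in D^-(t)$, which gives (L), and $x(t+)\in D^+(t)$.

Each of the two families of inequalities says that a certain measure is nonpositive, and the two measures have the same diffuse part. Their atoms are $\langle\tilde x-z^+,x^+-x\rangle$ and $\langle x^+-z^+,x^+-x\rangle$. The second is the larger, and its nonpositivity for all $z$ is exactly (R). This proves (a).

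If (1.5) holds, the definitions of the subdifferential and the normal cone give

$$\int_{[s,t[}\langle x^+-\zeta,dx\rangle+\mathfrak I_{s,t}(x)\le\mathfrak I_{s,t}(\zeta) \tag{2.4}$$

for every bounded Borel $\zeta$ with $\zeta(r)\in D^+(r)$ for all $r$. The choice $\zeta=z^+$ proves (b). For (c), use each solution as a test arc in (2.2) for the other, add, and apply (2.1). □

**Example 2.3.** Let $f_t$ be the indicator function of a set $C(t)$.

(a) Let $C(t)=[c(t),\infty[$, where $c$ is the Cantor function. Then $x=c$ satisfies (1.5) with $v=0$ and $\eta$ singular.

(b) Let $C(t)=[0,\infty[$ and $x_0=-1$. By (2.3), giving $x$ any constant value of $[0,1]$ for $t>0$ yields a weak solution. Rule (R) selects the value $0$.

(c) In the plane, let $C(t)$ be the line of angle $\sum_{j\le n}1/j$ for $1-\frac1n<t\le1-\frac1{n+1}$. The successive projections turn indefinitely, and their norms have a positive limit unless the first one vanishes. Here $D^-(1)=\{0\}$. Thus a solution may have infinite variation and no left limit, which explains the form of (L).

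(d) Let $C(t)$ be the line of angle $\vartheta(t)$, with $\vartheta$ continuous, and let $x_0\in C(0)$. If $\vartheta$ has bounded variation, the solution follows the line with constant norm. If $\vartheta$ has infinite variation on every interval, the local domains reduce to $\{0\}$ and the solution vanishes for $t>0$.

## 3. Evolution on finite dimensional space

**Theorem 3.1.** *Let $X$ be finite dimensional and let $f$ satisfy (H1) and (H2). For each $x_0\in X$ there is exactly one solution $x$ with $x(0)=x_0$. The distance between any two solutions is nonincreasing.*

**Theorem 3.2.** *Let $X$ be finite dimensional, let $f$ satisfy (H1), and assume $\operatorname{dom}I_f\ne\emptyset$. For each $x_0\in X$ there is a mapping $x:[0,1]\to X$ with $x(0)=x_0$ and the following property. For every $\varepsilon>0$ there is $\delta:[0,1]\to\,]0,\infty[$ such that the product (1.4) is within $\varepsilon$ of $x(t_m)$ whenever*

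$$0=t_0<\dots<t_m\le1\quad\text{and}\quad t_k-t_{k-1}<\max\{\delta(t_{k-1}),\delta(t_k)\}\ \text{ for all }k.$$

*This $x$ is the unique mapping starting from $x_0$ that satisfies Definition 2.1 when only constant test arcs are used, both in (W) and in the local domains.*

The two mappings agree when $\operatorname{dom}I_f$ has interior points (Corollary 5.2). They may differ otherwise: for $\vartheta(t)=t$ in Example 2.3(d), all the products (1.4) vanish.

Before proving the theorems we introduce a scheme and establish five lemmas.

**Reduction.** Put $b(t)=\int_0^ta^*$ and replace $f_t(\xi)$ by

$$f_t(\xi-b(t))-\langle a^*(t),\xi-b(t)\rangle-\alpha(t).$$

The translation $x\mapsto x+b$ preserves test arcs and conditions (W), (L), (R). So we may assume $f\ge0$.

Fix a finite positive Borel measure $\ell$ on $[0,1[$. For an integer $n\ge1$, a test arc has *level $n$* if $|dz-dz_0|\le n\ell$ on its interval. It then satisfies $|dz|\le\lambda_n:=|dz_0|+n\ell$. **Until the end of Lemma 3.7, only test arcs having a level are used**, both in (W) and in the local domains. The corresponding solutions are called *$\ell$-solutions*.

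**The scheme.** For $s<t$ put

$$F^n_{s,t}(\xi)=\inf\{\mathfrak I_{s,t}(w): w\text{ has level }n\text{ on }[s,t],\ w(t)=\xi\}.$$

This function is convex and proper. Write $dw=dz_0+h\ell$ with $|h|\le n$. Weak* compactness in $L^\infty(\ell)$ and Fatou's lemma show that $F^n_{s,t}$ is lsc and that the infimum is attained when finite.

Let $J^n_{s,t}$ be its proximal mapping. If $y'=J^n_{s,t}y$ and $w$ is optimal for $y'$, then every $z$ of level $n$ on $[s,t]$ satisfies

$$\mathfrak I_{s,t}(w)\le\mathfrak I_{s,t}(z)+\langle y'-y,z(t)-y'\rangle. \tag{3.1}$$

Consequently

$$\tfrac12|y'-z(t)|^2+\mathfrak I_{s,t}(w)\le\tfrac12|y-z(t)|^2+\mathfrak I_{s,t}(z). \tag{3.2}$$

A *chain* consists of nodes $t_0<\dots<t_m$ in $[0,1]$ and, for each cell $[t_{k-1},t_k]$, a level $n_k$ and a tag $\tau_k\in\{t_{k-1},t_k\}$. An *orbit* of the chain is a sequence with $y_k=J^{n_k}_{t_{k-1},t_k}y_{k-1}$.

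A *gauge* is a pair of functions $\nu(\tau)\in\mathbb N$ and $\delta(\tau,n)>0$. The chain is *fine* for this gauge if $n_k\ge\nu(\tau_k)$ and $t_k-t_{k-1}<\delta(\tau_k,n_k)$ for all $k$. By Cousin's lemma, after splitting cells at their tags, any two instants are joined by a fine chain. Any two gauges have a common refinement.

We identify an orbit with the step function $y$ given by $y(t_k)=y_k$ and constant on each $[t_k,t_{k+1}[$. We let $w$ be the concatenation of the optimal arcs. If $s<t$ are nodes and $z$ has level $n\le\min_k n_k$, then (3.2) and (2.1) give

$$\tfrac12|y(t)-z(t)|^2+\int_{[s,t[}\langle y-\tilde z,dz\rangle+\mathfrak I_{s,t}(w)\le\tfrac12|y(s)-z(s)|^2+\mathfrak I_{s,t}(z). \tag{3.3}$$

For nonnegative numbers we shall use the implication

$$d_k^2\le(d_{k-1}+a_k)^2+b_k\ \ (1\le k\le m)\quad\Longrightarrow\quad d_m\le d_0+\sum a_k+\Big(\sum b_k\Big)^{1/2}. \tag{3.4}$$

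Indeed, induction gives $d_m\le\sum a_k+(d_0^2+\sum b_k)^{1/2}$. By (3.2) with $z=z_0$ and (3.4), there is a constant $c_0$ such that $|y_k|\le|y_0|+c_0$ for all orbits.

Finally, let $u$ be either a weak solution or an orbit as in (3.3), and suppose $|u|\le M$. Then

$$|u(t)-z(t)|^2\le|u(s)-z(s)|^2+\gamma_z([s,t[), \tag{3.5}$$

where $\gamma_z$ is the finite measure $2f_r(z(r))\,dr+2(M+\sup|z|)\,|dz|$.

**Lemma 3.3.** *There is a countable family $\mathcal C$ of test arcs whose restrictions suffice to generate all the sets $D^-(t)$ and $D^+(t)$. The same is true for the class of all test arcs.*

*Proof.* Fix a rational $s$ and a ball $B$ from a countable base of open balls. Consider the instants $t>s$ for which some test arc on $[s,t]$ takes its values in $B$. If there are any, choose a cofinal sequence of them and one such arc for each term. Likewise, choose arcs for a coinitial sequence of the instants $t<s$ for which some test arc on $[t,s]$ maps $]t,s]$ into $B$.

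If $z$ is a test arc ending at $t$ and $z(t)\in B$, then $z([s,t])\subset B$ for some rational $s<t$. So a chosen arc is defined on $[s,t]$ and has its value at $t$ in $B$. Similarly, if $z(t+)\in B$, a chosen arc has its right limit at $t$ in $\operatorname{cl}B$. □

**Lemma 3.4.** *Let $\tau\in[0,1]$ and $M,\kappa>0$. There are $n_0$ and numbers $\delta_n>0$ such that, for $n\ge n_0$, $0<h<\delta_n$ and $|y|\le M$,*

$$|J^n_{\tau,\tau+h}y-P_{D^+(\tau)}y|\le\kappa\ \ \text{ if }\tau<1,\qquad |J^n_{\tau-h,\tau}y-P_{D^-(\tau)}y|\le\kappa\ \ \text{ if }\tau>0.$$

*Proof.* All these mappings are nonexpansive and the ball is compact, so it suffices to treat one $y$. Let $p=P_{D^+(\tau)}y$, $d=|y-p|$ and $\theta>0$. Choose a test arc $z$, of level $n_0$ say, with $|z(\tau+)-p|<\theta$. For fixed $n\ge n_0$ and small $h$, the minimizing property of $y'=J^n_{\tau,\tau+h}y$ gives

$$|y'-y|^2\le|z(\tau+h)-y|^2+2\mathfrak I_{\tau,\tau+h}(z)\le(d+\theta)^2.$$

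Also $|y'-w(\tau+)|\le\lambda_n(]\tau,\tau+h[)\le\theta$. Since $w(\tau+)\in D^+(\tau)$,

$$|w(\tau+)-p|^2\le|w(\tau+)-y|^2-d^2\le4\theta(d+\theta).$$

Taking $\theta$ small proves the first estimate. The second is obtained in the same way, with $y'=w(\tau)\in D^-(\tau)$. □

A *frame* on a compact interval $K$ is a family $z_0,z_1,\dots,z_q$ ($q\ge0$) of test arcs of level $1$ on $K$ such that the Gram determinant of the vectors $h_i=z_i-z_0$, $1\le i\le q$, is bounded away from zero on $K$. We denote by $A(t)$ the affine hull of the points $z_i(t)$.

A bounded mapping $x$ is *tame* if $x(t)\in D^-(t)$ for all $t>0$ and $|x-z|^2$ has bounded variation for every test arc $z$. By (L) and (3.5), every $\ell$-solution is tame.

**Lemma 3.5.** *Let a frame on $K$ be given.*

(a) *If $x$ is tame, then $p(t):=P_{A(t)}x(t)$ and $\varphi(t):=|x(t)-p(t)|^2$ have bounded variation on $K$.*

(b) *For every $M$ there is $V$ such that every orbit bounded by $M$ satisfies*

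$$\sum_{[t_{k-1},t_k]\subset K}\ \sum_{i=1}^q|\langle y_k-y_{k-1},h_i(t_k)\rangle|\le V.$$

*Proof.* (a) If $G$ is the Gram matrix, then $p-z_0=\sum_{i,j}(G^{-1})_{ij}\langle x-z_0,h_j\rangle h_i$. Moreover

$$2\langle x-z_0,h_j\rangle=|x-z_0|^2+|h_j|^2-|x-z_j|^2,\qquad\varphi=|x-z_0|^2-|p-z_0|^2.$$

The entries of $G^{-1}$, the $h_i$ and the functions $|x-z_i|^2$ all have bounded variation, and (a) follows.

(b) Put $\sigma_{ik}=|y_k-z_i(t_k)|^2-|y_{k-1}-z_i(t_k)|^2$ and $C=M+\max_i\sup|z_i|$. By (3.2), $\sigma_{ik}\le2\mathfrak I_{t_{k-1},t_k}(z_i)$. The cells contained in $K$ are consecutive, so telescoping gives $\sum_k\sigma_{ik}\ge-C^2-2C\operatorname{var}z_i$. Thus $\sum_k|\sigma_{ik}|$ is bounded independently of the orbit. It remains to note that $\sigma_{0k}-\sigma_{ik}=2\langle y_k-y_{k-1},h_i(t_k)\rangle$. □

Let $S_0$ be the countable set formed by $0$, $1$, the atoms of $\lambda_1$, and the endpoints of the intervals of the arcs of $\mathcal C$. If $\tau\notin S_0$, every arc of $\mathcal C$ defined at $\tau$ is defined around $\tau$ and is continuous at $\tau$. The values of these arcs at $\tau$ are dense in $D^-(\tau)$.

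If $z$ has level $n$, then $z_0+(z-z_0)/n$ has level $1$. Using such arcs with $z\in\mathcal C$, on intervals with rational endpoints, we obtain a sequence of frames $(K_j,A_j)_{j\ge1}$ and, for each $\tau\notin S_0$, an index $j=j(\tau)$ with

$$\tau\in\operatorname{int}K_j,\qquad A_j(\tau)=\operatorname{aff}D^-(\tau).$$

For a tame $x$, let $p_j,\varphi_j$ be the functions of Lemma 3.5(a). Let $S$ be the union of $S_0$ and of all their discontinuity points. Then $S$ is countable. For $\tau\notin S$ and $j=j(\tau)$ we have $\varphi_j(\tau)=0$ and

$$|x(s)-x(\tau)|\le|p_j(s)-p_j(\tau)|+\varphi_j(s)^{1/2}\qquad(s\in K_j). \tag{3.6}$$

In particular, a tame mapping is continuous outside $S$, hence Borel. We measure its failure to satisfy (L) by

$$\rho(t)=\limsup_{s\uparrow t}|P_{D^-(t)}x(s)-x(t)|.$$

The next lemma is the central estimate.

**Lemma 3.6.** *Let $x$ be tame and satisfy (W) and (R). For all $M,\varepsilon>0$ there is a gauge such that every orbit of a fine chain with $|y_0|\le M$ satisfies*

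$$|y_m-x(t_m)|\le|y_0-x(t_0)|+\sum_{t_0<r\le t_m}\rho(r)+\varepsilon.$$

*Proof.* Let $0<\kappa<1$ and $d_k=|y_k-x(t_k)|$.

*Tags in $S$.* Let $\tau$ be the $i$-th point of $S$. By Lemma 3.4 and (R), we may choose $\nu(\tau)$ and $\delta(\tau,\cdot)$ so that every fine cell $[s,t]$ with tag $\tau$ and level $n$ satisfies

$$|J^n_{s,t}x(s)-x(t)|\le\begin{cases}\kappa2^{-i}&\text{if }\tau=s,\\ \rho(t)+\kappa2^{-i}&\text{if }\tau=t.\end{cases}$$

Since $J^n_{s,t}$ is nonexpansive, such cells satisfy $d_k\le d_{k-1}+a_k$, with $\sum a_k\le\sum_{t_0<r\le t_m}\rho(r)+2\kappa$.

*Choice of a test arc for the other tags.* Let $Z$ be a null set outside which $f_\tau(x(\tau))$, and $f_\tau(z(\tau))$ for all $z\in\mathcal C$ defined at $\tau$, are finite and equal to the derivatives of their primitives. Let $V_j$ be given by Lemma 3.5(b) for the $j$-th frame and the bound $M+c_0$.

Fix $\tau\notin S$ and $j=j(\tau)$. By density, choose $z=z_\tau\in\mathcal C$ such that, in the $j$-th frame,

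$$z(\tau)-x(\tau)=\sum_i c_ih_i(\tau),\qquad\sum_i|c_i|\le\frac{\kappa2^{-j}}{1+V_j}.$$

If $\tau\notin Z$, we also require

$$f_\tau(z(\tau))<f_\tau(x(\tau))+\kappa. \tag{3.7}$$

This is possible. The convex function $f_\tau$ is finite on a dense subset of $D^-(\tau)$, hence finite and continuous on the relative interior of $D^-(\tau)$. So we first move $x(\tau)$ slightly along a segment into that relative interior, and then approximate.

Let $\nu(\tau)$ be a level of $z$. Take $\delta(\tau,n)$ so small that fine cells with tag $\tau$ lie in $K_j$ and in the interval of $z$.

*The estimate on one cell.* Consider such a cell $[s,t]=[t_{k-1},t_k]$, with level $n$ and optimal arc $w$. Put $\Delta=y_k-y_{k-1}$. By (2.1), inequality (W) with the test arc $w$ reads

$$\tfrac12d_k^2\le\tfrac12|x(s)-y_k|^2+\int_{[s,t[}\langle x(s)-x,dw\rangle+\mathfrak I_{s,t}(w)-\mathfrak I_{s,t}(x).$$

We insert (3.1) and the identity

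$$\tfrac12|x(s)-y_k|^2=\tfrac12d_{k-1}^2-\tfrac12|\Delta|^2+\langle\Delta,y_k-x(s)\rangle.$$

This gives

$$\tfrac12(d_k^2-d_{k-1}^2)\le\langle\Delta,z(t)-x(s)\rangle-\tfrac12|\Delta|^2+\lambda_n([s,t[)\operatorname*{osc}_{[s,t]}x+\mathfrak I_{s,t}(z)-\mathfrak I_{s,t}(x).$$

With $g=\sum_ic_ih_i(t)$, the right side is at most $E_1+E_2+E_3+E_4$, where

$$E_1=|\langle\Delta,g\rangle|,\qquad E_2=\tfrac12|z(t)-g-x(s)|^2,$$

$$E_3=\lambda_n([s,t[)\operatorname*{osc}_{[s,t]}x,\qquad E_4=\max\{0,\ \mathfrak I_{s,t}(z)-\mathfrak I_{s,t}(x)\}.$$

*Summation.* By Lemma 3.5(b), the terms $E_1$ add up to at most $\sum_j\kappa2^{-j}=\kappa$.

Since $x$ is continuous at $\tau$ and $\lambda_{n+1}(\{\tau\})=0$, we may decrease $\delta(\tau,n)$ so that

$$\max\Big\{\operatorname*{osc}_{[s,t]}x,\ \lambda_{n+1}([s,t[)\Big\}\le\frac{\kappa2^{-n}}{1+\lambda_{n+1}([0,1[)}.$$

Grouping cells by level, we get $\sum E_3\le\kappa$. When $\tau=s$, the vector $z(t)-g-x(s)$ is the increment of $z-\sum c_ih_i$ over the cell. Its norm is at most $\lambda_{n+1}([s,t[)$, so these terms $E_2$ also add up to at most $\kappa$.

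When $\tau=t$, (3.6) gives

$$E_2=\tfrac12|x(t)-x(s)|^2\le|p_j(t)-p_j(s)|^2+\varphi_j(s).$$

For $\theta>0$ we have

$$\operatorname{var}\varphi_j=\operatorname{var}\min(\varphi_j,\theta)+\operatorname{var}\max(\varphi_j,\theta).$$

The variation is lsc under uniform convergence and $\varphi_j\ge0$. Hence $\operatorname{var}\min(\varphi_j,\theta)\to0$ as $\theta\downarrow0$. Choose $\theta_j>0$ with

$$\theta_j\operatorname{var}p_j+\operatorname{var}\min(\varphi_j,\theta_j)\le\kappa2^{-j}.$$

Decrease $\delta(\tau,n)$ so that $|p_j(t)-p_j(s)|\le\theta_j$ and $\varphi_j(s)\le\theta_j$. As $\varphi_j(t)=0$, the number $\varphi_j(s)$ is then the absolute increment of $\min(\varphi_j,\theta_j)$ over the cell. Thus these terms $E_2$ add up to at most $\kappa$.

If $\tau\notin Z$, then (3.7) gives $E_4\le\kappa(t-s)$ for small cells. If $\tau\in Z$ and $z_\tau$ is the $i$-th arc $z$ of $\mathcal C$, we require the cell to lie in an open set $O_i\supset Z$ on which the integral of $f_r(z(r))$ is at most $\kappa2^{-i}$. Since $f\ge0$, we obtain $\sum E_4\le2\kappa$.

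Altogether, the cells with tags outside $S$ satisfy $d_k^2\le d_{k-1}^2+b_k$, with $b_k\ge0$ and $\sum b_k\le12\kappa$. By (3.4), the lemma follows once $2\kappa+\sqrt{12\kappa}\le\varepsilon$. □

**Lemma 3.7.** *For each $x_0$ there is exactly one $\ell$-solution starting from $x_0$. The distance between two $\ell$-solutions is nonincreasing.*

*Proof.* Let $x,x'$ be $\ell$-solutions and $s<t$. Join $s$ to $t$ by a chain that is fine for the gauges given by Lemma 3.6 for both, and start its orbit at $x(s)$. We get $|x(t)-x'(t)|\le|x(s)-x'(s)|+2\varepsilon$. It remains to prove existence.

Given a gauge and a finite subset of $[0,1]$, consider the set of fine chains from $0$ to $1$ having that subset among their nodes. These sets form a filter base. Let $\mathcal U$ be an ultrafilter containing it. Let $y_\pi$ be the orbit of the chain $\pi$ starting at $x_0$, and put

$$x(t)=\lim_{\mathcal U}y_\pi(t).$$

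Each instant $t$ is a node of $\mathcal U$-almost all chains. So $x(t)\in D^-(t)$ for $t>0$, and (3.5) passes to the limit. Hence $x$ is tame.

*Condition (R).* Let $\tau<1$, $p=P_{D^+(\tau)}x(\tau)$, and let $t_\pi$ be the node following $\tau$. Along $\mathcal U$ we have $t_\pi\to\tau$ and, by Lemma 3.4, $y_\pi(t_\pi)\to p$. Take a test arc $z$ with $|z(\tau+)-p|\le\kappa$. Inequality (3.5) between $t_\pi$ and $t$ gives in the limit

$$|x(t)-z(t)|^2\le\kappa^2+\gamma_z(]\tau,t[).$$

Thus $\limsup_{t\downarrow\tau}|x(t)-p|\le2\kappa$, and (R) follows.

*Condition (W).* Fix $s<t$ and enumerate a countable dense set $Q\supset S\cup\{s,t\}$. For each $m$, choose a chain with the following properties, each of which holds for $\mathcal U$-almost all chains:

- the first $m$ points of $Q$ are nodes, at which the orbit $y^m$ is within $1/m$ of $x$;
- all levels are at least $m$, and $\lambda_{n_k}(]t_{k-1},t_k[)\le1/m$ for all $k$.

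Then $y^m\to x$ on $Q$. Let $r\notin Q$ and $\kappa>0$. Choose $z\in\mathcal C$ with $|z(r)-x(r)|<\kappa$. By continuity at $r$, there are points $s_1<r<s_2$ of $Q$ with

$$|x(s_1)-z(s_1)|<\kappa,\qquad\gamma_z([s_1,s_2[)<\kappa^2,\qquad\sup_{[s_1,s_2]}|z-z(r)|<\kappa.$$

For large $m$, (3.5) gives $|y^m-x(r)|\le4\kappa$ on $[s_1,s_2]$. Therefore $y^m\to x$ everywhere, and the concatenated optimal arcs $w^m$ converge to $x$ almost everywhere. Dominated convergence and Fatou's lemma in (3.3) give (W).

*Condition (L).* We prove $\rho(t)=0$ by descending induction on $q=\dim D^-(t)$. Assume that $\rho(r)=0$ whenever $\dim D^-(r)>q$. This assumption is void for $q=\dim X$.

By left continuity of test arcs, there is a frame on some $[s_0,t]$ with $A(t)=\operatorname{aff}D^-(t)$. Let $p$ be as in Lemma 3.5(a). For $s_0<r\le t$, the points $z_i(r)$ lie in $D^-(r)$, so $\dim D^-(r)\ge q$.

If equality holds, then $D^-(r)\subset A(r)$. Hence $P_{D^-(r)}=P_{D^-(r)}\circ P_{A(r)}$ and $x(r)=p(r)$. Since $P_{A(s)}\to P_{A(r)}$ uniformly on bounded sets as $s\uparrow r$, we find

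$$\lim_{s\uparrow r}P_{D^-(r)}x(s)=P_{D^-(r)}p(r-),\qquad\rho(r)\le|p(r)-p(r-)|. \tag{3.8}$$

With the induction hypothesis, this gives $\sum_{s_0<r<t}\rho(r)\le\operatorname{var}p<\infty$.

Now fix $s\in\,]s_0,t[$ and let $t_\pi$ be the node preceding $t$. Lemma 3.6, applied to the part of $\pi$ between $s$ and $t_\pi$, shows that

$$\lim_{\mathcal U}|y_\pi(t_\pi)-x(t_\pi)|\le\sum_{s<r<t}\rho(r).$$

By Lemma 3.4, $y_\pi(t)-P_{D^-(t)}y_\pi(t_\pi)\to0$ along $\mathcal U$. Using (3.8) at $r=t$, we conclude that $\rho(t)\le\sum_{s<r<t}\rho(r)$. This sum tends to $0$ as $s\uparrow t$. □

*Proof of Theorem 3.1.* Apply Lemma 3.3 to the class of all test arcs, obtaining arcs $\zeta_1,\zeta_2,\dots$. Choose $\theta_i>0$ so that $\ell=\sum_i\theta_i|d\zeta_i-dz_0|$ is finite. For each finite $\ell'\ge\ell$, all the $\zeta_i$ have a level. So the local domains associated with $\ell'$ are those of Section 2.

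Every $\ell'$-solution is therefore an $\ell$-solution. By Lemma 3.7, the $\ell$-solution $x$ starting from $x_0$ is an $\ell'$-solution for every such $\ell'$. Any test arc $z$ has level $1$ for $\ell'=\ell+|dz-dz_0|$. Hence $x$ is a solution. Conversely, every solution is an $\ell$-solution, and Lemma 3.7 gives the remaining assertions. □

*Proof of Theorem 3.2.* Take for $z_0$ a constant in $\operatorname{dom}I_f$, and take $\ell=0$. The test arcs having a level are exactly the constant ones. After the reduction they become the arcs $\xi+b$, and completing the square gives

$$J^n_{s,t}(y+b(s))=\operatorname{prox}_{I_{s,t}}(y)+b(t),$$

where $I_{s,t}$ refers to the original integrand. Lemmas 3.7 and 3.6 give the result, with $\delta(\tau):=\delta(\tau,\nu(\tau))$. □

## 4. The infinite dimensional case

**Theorem 4.1.** *Let $X$ be an infinite dimensional separable Hilbert space. There are a unit vector $x_0$ and a normal convex integrand $f$, each $f_t$ being the indicator function of a closed subspace $V(t)$, such that:*

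(a) *two different solutions start from $x_0$;*

(b) *for every $\delta:[0,1]\to\,]0,\infty[$, two partitions of $[0,1]$ as in Theorem 3.2 give products (1.4) at distance at least $1/2$ from each other.*

The construction uses the familiar fact that projections onto slowly turning lines rotate a vector almost without loss. Nesting this device is the idea of the chained Zeno effect of [5]. We nest it infinitely often.

*Proof.* Let $(e_m)_{m\ge0}$ be an orthonormal basis, $X_m=\operatorname{span}\{e_0,\dots,e_m\}$ and $x_0=e_0$. Put

$$n_1=24,\qquad n_{m+1}=2n_m^2,\qquad\varepsilon_m=6/n_m.$$

*Construction.* A *block* of depth $m$ is a compact interval $B$ together with a unit vector $u\in X_{m-1}$. We put $Y_B=X_{m-1}\cap u^\perp$. The block of depth $1$ is $[0,1]$, with $u=e_0$.

Given a block of depth $m$, write $n=n_m$, $\theta=\pi/(2n)$ and

$$a_i=\cos(i\theta)u+\sin(i\theta)e_m,\qquad b_i=-\sin(i\theta)u+\cos(i\theta)e_m.$$

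Divide $B$ into $3n+1$ equal intervals.

- The first $2n$ are alternately a *plain piece*, on whose interior $V=X$, and a block of depth $m+1$. The $i$-th of these *children* carries the vector $b_i$.
- The last $n+1$ are plain pieces, on whose interiors $V=Y_B\oplus\mathbb Ra_i$ for $i=n,n-1,\dots,0$ in turn.

The points lying in blocks of every depth form a compact null set $K$. Put $V=X$ wherever $V$ is not yet defined. The space $Y$ of the $i$-th child is $Y_B\oplus\mathbb Ra_i$. Hence $V(t)\supset Y_B$ on $B$.

*Multipliers.* Say that a linear operation assigned to $B$ has *multiplier* $\mu\in[-1,1]$ if it fixes $Y_B$ and maps $u$ to $\mu u$. Suppose that the children have multipliers $\mu_1,\dots,\mu_n$ and that we project onto $V$ on each plain piece. The resulting operation on $B$ has multiplier

$$\mu=\cos^n\theta\;\langle T_n\cdots T_1u,e_m\rangle,\qquad T_i=a_i\otimes a_i+\mu_i\,b_i\otimes b_i.$$

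This expression is $1$-Lipschitz in each $\mu_i$. It equals $0$ if all $\mu_i=1$, and it equals $\cos^{2n}\theta\ge1-3/n$ if all $\mu_i=0$. Since $n_m\varepsilon_{m+1}=3/n_m$, we obtain, for $\chi\in\{0,1\}$,

$$|\mu_i-\chi|\le\varepsilon_{m+1}\ \text{ for all }i\quad\Longrightarrow\quad|\mu-(1-\chi)|\le\varepsilon_m. \tag{4.1}$$

*Proof of (b).* Fix $\delta$ and a parity. Each $t\in K$ is interior to a block whose depth has that parity and whose length is less than $\delta(t)$. Blocks are nested or disjoint, so finitely many disjoint blocks of this kind cover $K$. The rest of $[0,1]$ consists of finitely many plain pieces, which we partition by Cousin's lemma.

Split each selected block $B$ at its point $t$. The integral sum over the second cell is the indicator function of $Y_B$, because this cell contains the last $n+1$ plain pieces. The subspace of the first cell contains $Y_B$. So $B$ has multiplier $0$.

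By (4.1) and descending induction, the multiplier of $[0,1]$ is within $\varepsilon_1=1/4$ of $0$ for the odd parity, and within $1/4$ of $1$ for the even parity. This proves (b).

*Proof of (a).* Let $x^M$ be the left continuous step function that starts at $e_0$ and, at the beginning of each plain piece of a block of depth less than $M$, jumps to its projection onto the subspace of that piece. It makes no other move. Blocks of depth $M$ have multiplier $1$. By (4.1), a block of depth $m\le M$ has multiplier within $\varepsilon_m$ of $1$ if $M-m$ is even, and within $\varepsilon_m$ of $0$ otherwise.

On a block $B$, the component of $x^M$ in $Y_B$ is constant, and the orthogonal component has nonincreasing norm. Call the initial value of this norm the *amplitude* of $B$. A child never has larger amplitude than its parent. If the children's multipliers are at most $\varepsilon_{m+1}$ in modulus, each child's amplitude is at most $\sin\theta+\varepsilon_{m+1}\le1/2$ times that of the parent. This is seen by expressing $b_i$ in terms of $a_{i-1}$ and $b_{i-1}$. Thus the amplitudes at depth $m\le M$ are at most $2^{-\lfloor(m-1)/2\rfloor}$.

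Freezing $x^M$ on the blocks of depth $m$ gives a step function on a fixed finite partition, with values in the unit ball of $X_{m-1}$. So $(x^M)$ is totally bounded for the uniform norm. Take one uniform cluster point along odd $M$ and one along even $M$. Their values at $1$ are within $1/4$ of $e_0$ and of $0$ respectively. It remains to show that such a cluster point $x$ is a solution.

For a test arc $z$, every jump of $x^M$ is orthogonal to the corresponding value of $(x^M)^+-z^+$. By (2.3), $x^M$ satisfies (W) with both $\mathfrak I$-terms deleted. The same holds for $x$. Since $x(t)\in V(t)$ a.e., (W) follows.

The mapping $x$ is left continuous. If $t\notin K$, the local domains at $t$ are the subspaces of the adjacent plain pieces, and (L) and (R) are inherited from $x^M$.

If $t\in K$, each $x^M$ is constant near $t$, so $x$ is continuous at $t$. For every block $B$ containing $t$ we have $Y_B\subset D^-(t)\cap D^+(t)$. The amplitude bound shows that $\operatorname{dist}(x(t),Y_B)\to0$ as the depth of $B$ increases. Hence $x(t)\in D^-(t)\cap D^+(t)$, and (L) and (R) hold. □

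## 5. The case of a qualification condition

We now deduce (1.5) from Theorem 3.1, under a pointwise form of the condition of Ioffe and Levin (compare [7] and [12, Theorem 5.3]).

**Theorem 5.1.** *Let $X$ be a separable Hilbert space. Assume (H1) and*

**(QC)** *there are a closed ball of radius $r_0>0$ and $\beta\in L^1([0,1])$ such that, for a.e. $t$, $f_t\le\beta(t)$ on that ball.*

*Then exactly one solution starts from each $x_0\in X$. It is an arc, and it is the only arc starting from $x_0$ that satisfies (1.5). Moreover,*

$$D^+(t)=\operatorname{cl}\bigcup_{h>0}\operatorname{dom}I_{t,t+h},\qquad D^-(t)=\operatorname{cl}\bigcup_{h>0}\operatorname{dom}I_{t-h,t}. \tag{5.1}$$

*Proof.* We may center the ball at $0$. For a.e. $t$, convexity gives, for all $0<\theta<1$ and $\xi,\zeta\in X$,

$$|\zeta-\theta\xi|<(1-\theta)r_0\quad\Longrightarrow\quad f_t(\zeta)\le\theta f_t(\xi)+(1-\theta)\beta(t). \tag{5.2}$$

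Applying this along a test arc whose right limit at $t$ is close to $\xi$, we get, for every $t<1$,

$$\xi\in D^+(t),\ \ |\zeta-\theta\xi|<(1-\theta)r_0\quad\Longrightarrow\quad\zeta\in\bigcup_{h>0}\operatorname{dom}I_{t,t+h}. \tag{5.3}$$

The same holds on the left, and (5.1) follows.

*Uniqueness.* Let $x$ be a solution. Testing (W) with the constants of the ball gives

$$\tfrac12|x(t)|^2-\tfrac12|x(s)|^2+r_0|x(t)-x(s)|+\mathfrak I_{s,t}(x)\le\int_s^t\beta. \tag{5.4}$$

With (H1), this bounds successively $\sup|x|$, $\operatorname{var}x$ and $\mathfrak I_{0,1}(x)$. The bounds depend only on $|x_0|$, $r_0$ and the $L^1$ norms of $a^*,\alpha,\beta$.

The left continuous version of $x$ is thus a test arc. So $x(t-)\in D^-(t)$, and (L) gives $x(t)=x(t-)$. Hence $x$ is an arc, and Proposition 2.2(c) gives uniqueness.

*The inclusion (1.5).* Write $dx=\dot x\,dt+d^sx$, with $d^sx$ singular. Let $\Xi$ be a countable dense subset of $X$. For $\xi\in\Xi$, let $T_\xi$ be the union of the intervals $[s,t[$ with $I_{s,t}(\xi)<\infty$. It is the union of countably many of them. By (2.2), the measure

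$$\langle x^+-\xi,dx\rangle+\big(f_t(x(t))-f_t(\xi)\big)\,dt$$

is nonpositive on each of these intervals. So are its absolutely continuous and singular parts.

By (5.3), the points $\xi\in\Xi$ with $t\in T_\xi$ are dense in $D^+(t)$. The singular part therefore shows that the direction of $-d^sx$ lies in $N(D^+(t),x(t+))$ for $|d^sx|$-a.e. $t$. The absolutely continuous part, with (5.2) and (5.3), gives for a.e. $t$

$$\langle-\dot x(t),\xi-x(t)\rangle+f_t(x(t))\le f_t(\xi)\qquad\text{for all }\xi\in D^+(t).$$

Since $0\in\operatorname{dom}f_t\cap\operatorname{int}D^+(t)$, the Moreau–Rockafellar sum rule yields

$$-\dot x(t)-v(t)\in N(D^+(t),x(t))\quad\text{for some }v(t)\in\partial f_t(x(t)).$$

The set of such pairs $(t,v)$ is measurable, because the normal cone is described by the countably many inequalities indexed by $\Xi$. By Aumann's selection theorem, $v$ may be taken measurable. It is integrable, since

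$$r_0|v|\le\beta-f_t(x)+\langle v,x\rangle\le\beta-f_t(x)-\langle\dot x,x\rangle.$$

Thus (1.5) holds with $\eta=-dx-v\,dt$. The converse is Proposition 2.2(b).

*Existence.* Let $(X_n)$ be increasing finite dimensional subspaces that contain $x_0$ and have dense union. Theorem 3.1 gives a solution $x_n$ for the restriction of $f$ to $X_n$. By the preceding steps, $x_n$ satisfies (1.5) in $X_n$ and obeys bounds independent of $n$. Say $\operatorname{var}x_n\le V$.

By the weak form of Helly's theorem (see [14, Chapter 0]), we may pass to a subsequence such that $x_n(t+)\rightharpoonup u(t)$ for every $t<1$. Here $u$ has bounded variation and $u(t)\in D^+(t)$. Fatou's lemma gives $\mathfrak I_{0,1}(u)<\infty$.

The range of $u$ is relatively compact, so $P_{X_j}u\to u$ uniformly. Let $\varepsilon>0$. By (5.2) and (5.3), for $\theta$ near $1$ and then $j$ large, the mapping $\zeta=\theta P_{X_j}u$ satisfies

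$$\sup|\zeta-u|\le\varepsilon,\qquad\mathfrak I_{0,t}(\zeta)\le\mathfrak I_{0,t}(u)+\varepsilon\quad\text{for all }t,$$

and $\zeta(t)$ lies in the right local domain of the restriction of $f$ to $X_n$, for all $n\ge j$.

For $m\ge n\ge j$, add (2.4) for $x_n$ and $\zeta$ to (2.2) for $x_m$ and $z=x_n$. By (2.1),

$$\tfrac12|x_m(t)-x_n(t)|^2\le\mathfrak I_{0,t}(\zeta)-\mathfrak I_{0,t}(x_m)+\int_{[0,t[}\langle\zeta-x_m^+,dx_n\rangle.$$

For every $t$, the right side is at most

$$\varepsilon(1+V)+\int_0^1\max\{0,f_r(u)-f_r(x_m)\}\,dr+\int_{[0,1[}|\langle u-x_m^+,dx_n\rangle|.$$

For fixed $n$, both integrals tend to $0$ as $m\to\infty$, by dominated convergence and the weak lower semicontinuity of $f_r$. Hence $(x_n)$ converges uniformly to an arc $x$.

The integrals $\int\langle g,dx_n\rangle$ converge to $\int\langle g,dx\rangle$ for step functions $g$, hence for their uniform limits. Given a test arc $z$, we may therefore pass to the limit in (2.2) for $x_n$ and the test arc $\theta P_{X_j}z$, with $j$ large. Letting $\theta\uparrow1$ and using (5.2), we obtain (2.2) for $x$ and $z$. By Proposition 2.2(a), $x$ is a solution. □

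In finite dimension, the condition of Ioffe and Tikhomirov [8] for (1.3) suffices, and the solution is computed from the integral sums alone.

**Corollary 5.2.** *Let $X$ be finite dimensional. Assume (H1) and that $\operatorname{dom}I_f$ has nonempty interior. Then, for each $x_0$, exactly one arc starting from $x_0$ satisfies (1.5). It is the solution of Theorem 3.1, and it is the limit of the products (1.4) in the sense of Theorem 3.2.*

*Proof.* As in [12, Corollary 5.1], choose $\xi_1,\dots,\xi_N\in\operatorname{dom}I_f$ whose convex hull contains a ball. Then (QC) holds with $\beta(t)=\max_if_t(\xi_i)$, so Theorem 5.1 applies. By (5.1), the constant test arcs generate the same local domains as all test arcs. The solution therefore has the property that characterizes the mapping of Theorem 3.2. □
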